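\documentclass[aps,pra,onecolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{An Elementary Derivation of the Refined ETH Factorization\\
under Block-Haar Rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The full Eigenstate Thermalization Hypothesis (ETH) describes averages of cyclic products of matrix elements. For an observable rotated by independent Haar unitaries in disjoint energy windows, Vallini, Foini and Pappalardi expressed the leading and subleading terms of every non-crossing product through local free cumulants. They derived the formula by Weingarten calculus, at all orders for one window and at low orders for several. We give a short, self-contained proof at every fixed order and for any number of large windows, of arbitrary relative sizes, assuming only that the window-resolved moments are bounded. The proof rests on one identity, obtained from an infinitesimal rotation of two states. Summed over a window, this identity reproduces the recursion for local free cumulants. Applied at a repeated index, it produces the subleading terms. The argument needs neither Weingarten functions nor the combinatorics of the symmetric group.
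\end{abstract}

\maketitle

\section{Introduction}

The Eigenstate Thermalization Hypothesis (ETH) explains thermal behavior in isolated quantum systems through the statistics of the matrix elements $A_{ij}$ of an observable in the energy eigenbasis \cite{Deutsch,Srednicki}. Its extension to higher correlations, the \emph{full ETH} \cite{FK1}, concerns the products $A_{i_1i_2}\cdots A_{i_ni_1}$. When the indices are distinct, the product is a \emph{simple loop}, and its average is a smooth function of the energies. When they repeat in a non-crossing pattern, the product is a \emph{cactus}, and its average factorizes at leading order. This is the structure of free probability \cite{PFK}. It is motivated by \emph{local rotational invariance}, the idea that mixing states of nearby energy should not change the statistics \cite{FK1,FK2}.

For a global Haar rotation in dimension $D$, the link between loops and free cumulants is well established \cite{CC,CMSS}. The leading factorization of cacti has been obtained from the Harish-Chandra--Itzykson--Zuber integral \cite{Maillard} and from Weingarten calculus \cite{CDM,GJKP}. The expansion of disjoint loops in powers of $1/D^2$ is given in Ref.~\cite{LZ}. For matrices with an energy structure, free cumulants are replaced by \emph{local free cumulants} \cite{BH}.

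Vallini, Foini and Pappalardi \cite{VFP} refined this picture by finding the first correction to the factorization. Their global formula is proved using the Weingarten formula and its asymptotics, M\"obius inversion, and a study of geodesics in the symmetric group. Their local formula is derived case by case up to $n=3$ and stated for general $n$. Iannotti and Vallini have since built a Weingarten calculus for block unitaries from Schur--Weyl duality and applied it to these correlations \cite{IV}. Abdalla, Di Ubaldo and Tabor use the same rotations to study correlations between disjoint loops \cite{ADT}.

\subsection*{Motivation and main results}

\paragraph{Main results.}
We prove the closed formula of Ref.~\cite{VFP} directly from the invariance of the Haar measure. Let $U$ act by independent Haar unitaries on disjoint windows, and let $A^U=U^\dagger AU$. For a simple loop or a cactus of fixed length $n$, the formula reads
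\begin{equation}
\label{eq:summary}
\E\big[A^U_{i_1i_2}\cdots A^U_{i_ni_1}\big]\simeq K_\pi+\sum_\tau K_\tau\ .
\end{equation}
Here $K_\pi$ has one local free cumulant for each leaf of the cactus, and $\tau$ runs over the ways of merging two leaves that touch. If the window-resolved moments of $A$ are bounded and the windows visited have at least $d\gg1$ states, the error is smaller than the natural scale of $K_\pi$ by a factor $d^{-2}$. One argument covers both the global and the local case.

\paragraph{The simplest example.}
Take one window and $n=2$, and write $\langle\bullet\rangle=\Tr(\bullet)/D$. For $i\ne j$, set $x=\E[A^U_{ij}A^U_{ji}]$ and $y=\E[A^U_{ii}A^U_{jj}]$. An infinitesimal rotation of the states $i$ and $j$ gives the exact relation
\begin{equation}
\label{eq:example}
\E[A^U_{ii}A^U_{ii}]=y+x\ .
\end{equation}
Now sum the products defining $x$ and $y$ over all $j$, using Eq.~\eqref{eq:example} for $j=i$:
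\begin{equation}
Dx+y=\langle A^2\rangle\ ,\qquad Dy+x=\langle A\rangle^2\ .
\end{equation}
Hence $y=\langle A\rangle^2+\cO(D^{-2})$ and $x=(\langle A^2\rangle-\langle A\rangle^2)/D+\cO(D^{-3})$. With these values, Eq.~\eqref{eq:example} is the factorization together with its correction.

\paragraph{Strategy.}
The general proof makes the same two moves: it separates a repeated index, and it sums an index over its window. Both have precedents. Obtaining linear equations for Haar integrals by summing an index goes back to Weingarten and Samuel \cite{Weingarten,Samuel}. The closest relative of our loop equation is the orthogonality relation for the Weingarten function, as treated by Collins and Matsumoto \cite[Prop.~2.2]{CM}. Separating repeated vertices one at a time has a counterpart in the enumeration of fully simple maps \cite{BCDG}. Our cumulant recursion is a window-resolved case of the formula for free cumulants with products as arguments \cite{KS,NS}. Our contribution is to apply the two moves to the matrix elements of $A^U$ themselves. The loop equation then matches the cumulant recursion term by term, up to small terms, so there is no Gram matrix to invert and no sum over permutations to evaluate. None of the results just cited is assumed.

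\subsection*{Structure of the paper}

Section~\ref{sec:setting} introduces the ensemble and the local free cumulants. Section~\ref{sec:formula} states the closed formula, Sec.~\ref{sec:empirical} gives a consequence for empirical averages, and Sec.~\ref{sec:conclusions} concludes. The complete proof of the closed formula is in App.~\ref{app:proof}. The result on empirical averages is proved in App.~\ref{app:empirical}.

\section{Random Rotations within Energy Windows}
\label{sec:setting}

Divide the states $1,\dots,D$ into disjoint windows. Let $I(i)$ be the window of the state $i$, let $D_i$ be its size, and let $\Pi_i$ be the projector onto it. We set
\begin{equation}
\hat\sigma_i=\frac{\Pi_i}{D_i}\ ,\qquad
\sigma_{ij}=\begin{cases}1/D_i&\text{if }I(i)=I(j),\\ 0&\text{otherwise.}\end{cases}
\end{equation}
The random matrix $U=\bigoplus_I U^{(I)}$ has one independent Haar unitary block for each window, so it commutes with every $\Pi_i$. We write $\E$ for the average over $U$, and $B^U=U^\dagger BU$ for any fixed matrix $B$.

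\subsection{Concepts from Free Probability}

\paragraph{Non-crossing partitions and their duals.}
Place the points $1,\dots,n$ clockwise on the boundary of a disc. Arc $k$ runs from point $k$ to point $k+1$ (mod $n$). Draw each block of a non-crossing partition $\nu\in NC(n)$ as a polygon, slightly thickened so that a block of $l$ points has $l$ sides even for $l=1,2$. The rest of the disc falls into \emph{regions}. Grouping the arcs by region gives the Kreweras complement $\nu^*\in NC(n)$ \cite{NS}. We identify a region with its set of arcs.

The $n$ sides are disjoint, and each cuts the disc in two. Therefore the polygons and regions are the vertices of a \emph{tree} whose edges are the sides. In particular, the numbers of blocks satisfy $\#\nu+\#\nu^*=n+1$. The boundary of a region alternates between arcs and sides, which gives the following property.
\begin{itemize}
\item[(P)] For a region $V=\{k_1<\dots<k_l\}$, the points $k_s+1$ and $k_{s+1}$ lie in the same polygon (cyclically in $s$). Each polygon bordering $V$ contains exactly one of the points $k_1,\dots,k_l$.
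\end{itemize}

\paragraph{Loops.}
A \emph{loop} of length $m$ is a word $L=(i_1B_1\,i_2B_2\cdots i_mB_m)$ of alternating indices and matrices. Inside an average it stands for
\begin{equation}
(B_1^U)_{i_1i_2}(B_2^U)_{i_2i_3}\cdots(B_m^U)_{i_mi_1}\ .
\end{equation}
It is \emph{simple} if its indices are distinct. For $V\subseteq\{1,\dots,m\}$, the loop $L_V$ keeps only the pairs $i_kB_k$ with $k\in V$. We use $P$ and $Q$ for subwords that begin and end with a matrix. Replacing the loop $(iP\,jQ)$ by the two loops $(iP)(jQ)$ is a \emph{cut}, and the reverse operation is a \emph{join}.

\paragraph{Local free cumulants.}
The numbers $K(L)$ are defined by the moment--cumulant formula
\begin{equation}
\label{eq:momcum}
\Tr(\hat\sigma_{i_1}B_1\cdots\hat\sigma_{i_m}B_m)=\sum_{\nu\in NC(m)}\sigma_\nu\prod_{V\in\nu^*}K(L_V)\ .
\end{equation}
A block $\{k_1,\dots,k_l\}$ of $\nu$ contributes to $\sigma_\nu$ the factor $D_{i_{k_1}}^{1-l}$ if $i_{k_1},\dots,i_{k_l}$ lie in one window, and zero otherwise. The partition into singletons gives the term $K(L)$, and all other terms contain only shorter loops. Thus Eq.~\eqref{eq:momcum} determines $K$ uniquely. By induction on $m$, $K(L)$ is invariant under cyclic rotation of $L$ and depends on the indices only through their windows.

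For $L=(i_1A\cdots i_nA)$, the number $K(L)$ is the local free cumulant $K_n(E_{i_1},\dots,E_{i_n})$ of Ref.~\cite{VFP}, where $E_i$ labels the window of $i$. For this loop and $\mu\in NC(n)$, we write $K_\mu=\prod_{V\in\mu}K(L_V)$.

\section{Closed Formula for Simple Loops and Cacti}
\label{sec:formula}

Fix indices $i_1,\dots,i_n$, and let $\nu$ be the partition that groups the positions carrying equal indices. We assume that $\nu$ is non-crossing and put $\pi=\nu^*$. The blocks of $\pi$ are the \emph{leaves} of the cactus. We write $\tau\gtrdot\pi$ when $\tau\in NC(n)$, $\tau>\pi$ and $\#\tau=\#\pi-1$.

\subsection{Global Rotational Invariance}

With a single window, $\sigma_\nu=D^{\#\nu-n}$. Since $\#\nu+\#\nu^*=n+1$, Eq.~\eqref{eq:momcum} gives $K_n=\kappa_n/D^{n-1}$, where the $\kappa_n$ are the free cumulants of the moments $\langle A^l\rangle$. If these moments are bounded for $l\le n$, the closed formula is
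\begin{equation}
\label{eq:global}
\E\big[A^U_{i_1i_2}\cdots A^U_{i_ni_1}\big]=\frac{\kappa_\pi}{D^{n-\#\pi}}+\sum_{\tau\gtrdot\pi}\frac{\kappa_\tau}{D^{n-\#\tau}}+\cO\Big(\frac1{D^{n-\#\pi+2}}\Big)\ ,
\end{equation}
with $\kappa_\mu=\prod_{V\in\mu}\kappa_{|V|}$. This is the one-window case of the theorem below.

\subsection{Local Rotational Invariance}

With several windows, the roles of $D$ and $D^{\#\pi-n}$ are played by
\begin{equation}
d=\min_k D_{i_k}\ ,\qquad
w_\pi=\prod_{V\in\pi}\frac{\min_{k\in V}D_{i_k}}{\prod_{k\in V}D_{i_k}}\ \le\ d^{\#\pi-n}\ .
\end{equation}
We measure the size of $A$ by any number $a>0$ such that
\begin{equation}
\label{eq:moments}
\big|\Tr(\hat\sigma_{j_1}A\,\Pi_{j_2}A\cdots\Pi_{j_l}A)\big|\le a^l
\qquad\text{for }1\le l\le n\text{ and }j_1,\dots,j_l\in\{i_1,\dots,i_n\}\ .
\end{equation}
Any upper bound on the operator norm of $A$ will do. For a single window the condition is $|\langle A^l\rangle|\le a^l$.

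\begin{theorem}
Suppose that $\nu$ is non-crossing, that Eq.~\eqref{eq:moments} holds, and that $d$ exceeds a threshold depending only on $n$. Then
\begin{equation}
\label{eq:main}
\E\big[A^U_{i_1i_2}\cdots A^U_{i_ni_1}\big]=K_\pi+\sum_{\tau\gtrdot\pi}K_\tau+\cO\Big(\frac{a^nw_\pi}{d^2}\Big)\ .
\end{equation}
Moreover, $K_\pi=\cO(a^nw_\pi)$ and $K_\tau=\cO(a^nw_\pi/d)$. The implied constants depend only on $n$.
\end{theorem}

For a simple loop, $\pi$ has one block and the sum is empty, so the average is $K_n(E_{i_1},\dots,E_{i_n})$ up to the stated error. For the product $A^U_{ij}A^U_{ji}A^U_{ii}A^U_{ii}$, three leaves meet at $i$, and any two of them can be merged. The formula gives
\begin{equation}
K_2(E_i,E_j)K_1(E_i)^2+K_2(E_i,E_j)K_2(E_i,E_i)+2K_3(E_i,E_j,E_i)K_1(E_i)\ ,
\end{equation}
as in Ref.~\cite{VFP}.

\section{Empirical Averages}
\label{sec:empirical}

Reference~\cite{VFP} also identifies $K_n$ with an average over energy windows of a single matrix, under an assumption of self-averaging. For simple loops of one sample $A^U$, our method proves this assumption. Define
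\begin{equation}
S=\frac1{D_{i_1}\cdots D_{i_n}}\sum_{\substack{\alpha_k\in I(i_k)\\ \text{pairwise distinct}}}A^U_{\alpha_1\alpha_2}\cdots A^U_{\alpha_n\alpha_1}\ .
\end{equation}

\begin{proposition}
Let $A$ be Hermitian, let $i_1,\dots,i_n$ be distinct, and let Eq.~\eqref{eq:moments} hold for all $l\le2n$. If $d$ exceeds a threshold depending only on $n$, then
\begin{equation}
\Big(\E\,\big|S-K_n(E_{i_1},\dots,E_{i_n})\big|^2\Big)^{1/2}=\cO(a^nw_\pi/d)\ .
\end{equation}
\end{proposition}

\section{Conclusions and Perspectives}
\label{sec:conclusions}

In the block-Haar ensemble, the local free cumulants, the factorization of cacti and its first correction all follow from one exact identity, Eq.~\eqref{eq:ward} below. When an index is summed over its window, cuts of a loop generate the cumulants, while joins of disjoint loops are suppressed by $d^{-2}$. When two loops already share an index, their join is suppressed only by $d^{-1}$, and it appears as a term $K_\tau$.

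Our statements concern unitary rotations in sharp windows, the model in which the calculations of Ref.~\cite{VFP} are made. That work also proposes a version with smoothed windows and leaves the averaging over smooth banded unitaries as an open problem. We make no claim about that version, or about the validity of ETH for a given Hamiltonian. A natural next step is the orthogonal class, where an infinitesimal rotation can also reverse part of a loop.

\appendix

\section{Derivation of the closed formula}
\label{app:proof}

\subsection{Separating a repeated index}

\begin{lemma}
\label{lem:ward}
Let $i\ne j$ lie in the same window, and let $F$ be a product of loops. Suppose that neither $i$ nor $j$ occurs in $F$ or in the words $Q,P_1,\dots,P_l$, where $l\ge0$. Then
\begin{equation}
\label{eq:ward}
\E\Big[(iQ)\prod_{s}(iP_s)\,F\Big]=\E\Big[(jQ)\prod_{s}(iP_s)\,F\Big]+\sum_{s=1}^l\E\Big[(iP_s\,jQ)\prod_{t\ne s}(iP_t)\,F\Big]\ .
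\end{equation}
\end{lemma}

\begin{proof}
For block-diagonal anti-Hermitian $H$, the matrices $U$ and $Ue^{\epsilon H}$ have the same law. Differentiating at $\epsilon=0$ gives $\E[\delta N]=0$ for every product $N$ of matrix elements, where $\delta$ obeys the Leibniz rule and $\delta B^U=B^UH-HB^U$. This identity is complex-linear in $H$, so it holds for every block-diagonal $H$. For $H=|j\rangle\langle i|$,
\[
\delta B^U_{pq}=B^U_{pj}\,\delta_{qi}-\delta_{pj}\,B^U_{iq}\ .
\]
Thus $\delta$ either changes a column index $i$ into $j$, or changes a row index $j$ into $i$ with a minus sign.

Let $N$ be the product on the left of Eq.~\eqref{eq:ward}, with the first row index of $(iQ)$ changed to $j$. Changing this index back gives the left-hand side. Changing the column index $i$ at the end of $Q$, or at the end of some $P_s$, gives the terms on the right.
\end{proof}

The loop $(iP\,iQ)$ and the pair $(iP)(iQ)$ stand for the same product of matrix elements. The case $l=1$ therefore reads
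\begin{equation}
\label{eq:twice}
\E[(iP\,iQ)F]=\E[(iP)(iQ)F]=\E[(iP\,jQ)F]+\E[(iP)(jQ)F]\ .
\end{equation}

\subsection{Local free cumulants}

Let $L=(i_1B_1\cdots i_mB_m)$ with $m\ge2$, and put $j=i_m$. We define the loop with $j$ contracted, and the two loops obtained by cutting at $i_k$ and $j$:
\[
L^\circ=\big(i_1B_1\cdots i_{m-1}\,[B_{m-1}\Pi_jB_m]\big)\ ,\qquad
L'_k=L_{\{k,\dots,m-1\}}\ ,\qquad L''_k=L_{\{1,\dots,k-1,m\}}\ .
\]

\begin{lemma}
\label{lem:rec}
The local free cumulants satisfy $K(iB)=\Tr(\hat\sigma_iB)$ and, for $m\ge2$,
\begin{equation}
\label{eq:rec}
K(L)=\frac{K(L^\circ)}{D_j}-\sum_{k<m}\sigma_{i_kj}\,K(L'_k)K(L''_k)\ .
\end{equation}
\end{lemma}

\begin{proof}
Since Eq.~\eqref{eq:momcum} has a unique solution, we may define $K$ by these rules and verify Eq.~\eqref{eq:momcum} by induction on $m$. The case $m=1$ is clear. For $m\ge2$, the trace for $L$ is $1/D_j$ times the trace for $L^\circ$, which by induction is a sum over $\nu\in NC(m-1)$.

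Fix $\nu$, and place the new point $m$ on the last arc. Let $V$ be the region of that arc. Equation~\eqref{eq:rec}, applied to $L_{V\cup\{m\}}$, gives
\[
\frac{K\big((L^\circ)_V\big)}{D_j}=K(L_{V\cup\{m\}})+\sum_{k\in V}\sigma_{i_kj}\,K\big(L_{\{v\in V:\,v\ge k\}}\big)\,K\big(L_{\{v\in V:\,v<k\}\cup\{m\}}\big)\ .
\]
A non-crossing extension of $\nu$ either leaves $m$ as a singleton or adds it to a polygon bordering $V$. The first choice gives the first term. By (P), the other choices are labeled by $k\in V$. Adding $m$ to the polygon of $k$ multiplies $\sigma_\nu$ by $\sigma_{i_kj}$ and divides the region into the two sets displayed. The other regions do not change. Each partition in $NC(m)$ thus appears once, with the term required by Eq.~\eqref{eq:momcum}.
\end{proof}

\paragraph*{Power counting.}
Rescale $A$ so that $a=1$. From now on, we use only the windows visited by the original cactus, and only matrices of the form $B=A\Pi A\cdots\Pi A$, where each $\Pi$ projects onto one of these windows. A product of loops contains at most $n$ factors $A$ in total. There are finitely many such products. Equation~\eqref{eq:moments} says that $|K(iB)|\le1$.

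Give a loop the weight $w(L)=\min_kD_{i_k}/\prod_kD_{i_k}$. Extend $w$ and $K$ multiplicatively to products of loops. When we contract a loop of length at least two, we first rotate it so that $j$ lies in one of its largest windows. Then
\begin{equation}
\label{eq:weights}
w(L^\circ)=D_j\,w(L)\ ,\qquad\text{and}\qquad
d\le\frac{w(iP)\,w(jQ)}{w(iP\,jQ)}\le D_j\quad\text{whenever }I(i)=I(j)\ .
\end{equation}
The second relation holds for any $j$, because the ratio is the larger of the minimal window sizes of $(iP)$ and $(jQ)$. So a cut multiplies the weight by at most $D_j$, and a join divides it by at least $d$. Induction on the length in Eq.~\eqref{eq:rec} now gives
\begin{equation}
\label{eq:Kbound}
K(L)=\cO(w(L))\ .
\end{equation}

\subsection{Simple loops}

Call a product of loops \emph{disjoint} if all its indices are distinct.

\begin{lemma}
\label{lem:disjoint}
If $d$ exceeds a threshold depending only on $n$, every disjoint product $G$ satisfies $\E[G]=K(G)+\cO(w(G)/d^2)$.
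\end{lemma}

\begin{proof}
Write $G=LR$, where $L=(i_1B_1\cdots i_mB_m)$ is one of the loops and $j=i_m$ lies in one of its largest windows. Replace $j$ by an index $i$ and sum over $i\in I(j)$. Since $U$ commutes with $\Pi_j$, the sum is $L^\circ R$. For $m=1$, $L^\circ$ here means the number $\Tr(\Pi_jB_1)=D_jK(L)$.

We average the $D_j$ terms of this sum one by one.
\begin{itemize}
\item If $i$ is not one of the other indices of $G$, the average is $\E[G]$. This is trivial for $i=j$, and otherwise it is Lemma~\ref{lem:ward} with $l=0$.
\item If $i=i_k$ with $k<m$, Eq.~\eqref{eq:twice} gives $\E[G]+\E[L'_kL''_kR]$.
\item If $i$ occurs in $R$, Eq.~\eqref{eq:twice} gives $\E[G]+\E[G_i]$, where $G_i$ is obtained by joining $L$ to the loop through $i$.
\end{itemize}
Dividing by $D_j$, we obtain the exact loop equation
\begin{equation}
\label{eq:loop}
\E[G]=\frac{\E[L^\circ R]}{D_j}-\sum_{k<m}\sigma_{i_kj}\,\E[L'_kL''_kR]-\sum_{i\text{ in }R}\sigma_{ij}\,\E[G_i]\ .
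\end{equation}
All products in it are disjoint. Apart from the last sum, it has the same form as Eq.~\eqref{eq:rec}.

Let $\Lambda$ be the maximum of $|\E[G]|/w(G)$ over all disjoint products, and let $e(G)=|\E[G]-K(G)|/w(G)$. By Eq.~\eqref{eq:weights}, the last sum in Eq.~\eqref{eq:loop} has modulus at most $n\Lambda w(G)/d^2$. For $m\ge2$, subtract $K(R)$ times Eq.~\eqref{eq:rec} and use Eq.~\eqref{eq:weights} again:
\[
e(G)\le e(L^\circ R)+\sum_{k<m}e(L'_kL''_kR)+n\Lambda/d^2\ .
\]
For $m=1$ we get $e(G)\le e(R)+n\Lambda/d^2$, since $|K(L)|\le1$.

If a product has $\ell$ indices and $r$ loops, then $0\le2\ell-r\le2n$. Every product on the right of these inequalities has a smaller value of $2\ell-r$ than $G$, and $e$ vanishes on the empty product. Induction gives $e(G)\le C\Lambda/d^2$, with $C$ depending only on $n$. By Eq.~\eqref{eq:Kbound}, it follows that $\Lambda\le\cO(1)+C\Lambda/d^2$. Hence $\Lambda=\cO(1)$ as soon as $d^2\ge2C$, and $e(G)=\cO(d^{-2})$.
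\end{proof}

\subsection{Cacti}

Call a product $G=L_1\cdots L_r$ of simple loops a \emph{forest} if each $L_t$ has at most one index in common with $L_1\cdots L_{t-1}$. Two loops $L_s=(iP)$ and $L_t=(iQ)$ with a common index are said to \emph{touch}. In that case, let $G_{st}$ be the product in which they are replaced by $(iP\,iQ)$. Equations~\eqref{eq:weights} and \eqref{eq:Kbound} give $K(G_{st})=\cO(w(G)/d)$.

\begin{lemma}
\label{lem:forest}
If $d$ exceeds a threshold depending only on $n$, every forest satisfies
\begin{equation}
\label{eq:forest}
\E[G]=K(G)+\sum_{\substack{s<t\\ L_s,\,L_t\ \mathrm{touch}}}K(G_{st})+\cO(w(G)/d^2)\ .
\end{equation}
\end{lemma}

\begin{proof}
We use induction on the total length minus the number of distinct indices. When this is zero, the claim is Lemma~\ref{lem:disjoint}. Otherwise, let $L_t=(iQ)$ be the last loop that touches an earlier one, and let $i$ be the common index. Then $i$ is the only index that $L_t$ shares with any other loop. For $d\ge n$ there is an unused index $j\in I(i)$, so Lemma~\ref{lem:ward} applies. Each term on its right-hand side is a forest with one more distinct index, if the loop joining $L_s$ and $L_t$ is listed in position $s$.

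In the first term, $L_t$ has been detached. By induction, this term gives the right-hand side of Eq.~\eqref{eq:forest} without the pairs containing $t$. There is one further term for each $L_s$ touching $L_t$, and its weight is at most $w(G)/d$. By induction it equals $K(G_{st})+\cO(w(G)/d^2)$, since its own corrections contain a second join. These terms supply the missing pairs.
\end{proof}

\begin{proof}[Proof of the Theorem]
Let $L=(i_1A\cdots i_nA)$. The distinct indices of $L$ correspond to the polygons of $\nu$. By (P), the matrix elements on the arcs of a region $V\in\pi$ form the simple loop $L_V$. Root the tree of polygons and regions at a region, and list the regions by increasing distance from the root. A region can then meet earlier ones only in its parent polygon. Thus the cactus is the forest $G=\prod_{V\in\pi}L_V$, with $K(G)=K_\pi$ and $w(G)=w_\pi$.

It remains to match touching pairs with partitions $\tau\gtrdot\pi$. The loops $L_V$ and $L_W$ touch exactly when $V$ and $W$ border a common polygon. In that case, a corridor through the polygon from one region to the other merges $V$ and $W$, and the resulting partition $\tau$ is non-crossing. The two regions lie behind different sides of the polygon, so the joined loop is $L_{V\cup W}$ up to rotation. Its term in Eq.~\eqref{eq:forest} is therefore $K_\tau$.

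If $V$ and $W$ border no common polygon, the path between them in the tree passes through a third region $Z$. They then lie in different gaps between the arcs of $Z$, so $V\cup W$ crosses $Z$. Hence Eq.~\eqref{eq:forest} is Eq.~\eqref{eq:main}. The bounds on $K_\pi$ and $K_\tau$ follow from Eqs.~\eqref{eq:weights} and \eqref{eq:Kbound}.
\end{proof}

\section{Derivation of self-averaging}
\label{app:empirical}

We prove the Proposition, using App.~\ref{app:proof} with $2n$ in place of $n$. Set $a=1$, $w=w_\pi$ and $K_n=K_n(E_{i_1},\dots,E_{i_n})$. The sum defining $S$ has $D_{i_1}\cdots D_{i_n}(1+\cO(1/d))$ terms, and $K_n=\cO(w)$. We may therefore replace $S$ by the arithmetic mean $S_0$ of these terms. Lemma~\ref{lem:disjoint} gives $\E[S_0]=K_n+\cO(w/d^2)$.

Since $A$ is Hermitian, complex conjugation reverses a loop. Thus $|S_0|^2$ is a mean of products $L\tilde L$ of two simple loops of weight $w$. Here $K(L)=K_n$, and Lemma~\ref{lem:disjoint} gives $K(\tilde L)=K_n^*+\cO(w/d^2)$.

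Fix the positions at which $L$ and $\tilde L$ share indices, and let $N_1,\dots,N_p$ be the sizes of the corresponding windows. There are $\cO(1)$ such patterns, and this one accounts for a fraction $\cO(1/(N_1\cdots N_p))$ of all pairs. Separate the shared indices one at a time with Eq.~\eqref{eq:twice}. Each step produces two terms: one in which an occurrence of the index is only renamed, and one in which there is also a cut or a join. We end with $2^p$ disjoint products.

The product obtained by renaming alone has average $|K_n|^2+\cO(w^2/d^2)$, whatever the pattern. In every other product, the first cut or join must be a join, because $L$ and $\tilde L$ are simple. If it occurs at step $s$, Eq.~\eqref{eq:weights} bounds the final weight by $(w^2/d)\prod_{t\ne s}N_t$. After multiplication by the fraction above, this product contributes $\cO(w^2/(dN_s))=\cO(w^2/d^2)$. Hence
\[
\E|S_0|^2=|K_n|^2+\cO(w^2/d^2)\ .
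\]
Together with the estimate of $\E[S_0]$, this gives $\E|S_0-K_n|^2=\cO(w^2/d^2)$. \qed

\end{document}
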